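# Multicriteria investment problem with Savage's criteria, Gaussian risks and many market states: structure of the Pareto set and typical exactness of the lower stability bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Boolean investment problem with a fixed number $s\ge2$ of Savage's risk criteria is studied as the number $n$ of assets grows. The risks are independent identically distributed Gaussian variables, and the number of market states is proportional to $n$. All portfolios have the same size, and linearly many independent exchanges of assets are admissible. It is shown that the Pareto set has order $n^{s-1}$ elements and that, with high probability, any two of them differ in a positive fraction of the assets. For almost all Pareto optimal portfolios, the known lower bound equals the stability radius when the market state space has Chebyshev's norm and the other two spaces have arbitrary fixed Hölder's norms. Independent Gaussian errors of relative size $1/n$ are shown to be the threshold at which the Pareto set is replaced by distant portfolios.

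## 1 Preliminaries

Investment decisions are judged against several types of risk, and the numbers describing these risks are estimates. Post-optimal analysis asks how far the estimates may move before a chosen portfolio stops being efficient. The largest safe displacement is the stability radius. For linear Boolean problems, algorithms and formulae for it are known (see e.g. [2, 3]).

For Savage's minimax criteria, a lower bound $\varphi$ and an upper bound $\psi$ were obtained in [4]. Korotkov, Nikulin and Emelichev [1] extended them to three placements of Hölder's norm. Their bounds are attained on special classes of problems, but may differ by a factor of order $n$. The case study in [1] uses them to compare five disjoint portfolios, and large problems are left to heuristics. This leaves three questions about a large problem with overlapping portfolios. Which bound is the true radius? How much stability can be gained by choosing among the efficient portfolios? Which portfolio takes over when the radius is exceeded?

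We study these questions for random data, with numbers of assets and market states of the same order. Kondor, Pafka and Nagy [5] used this regime to examine the noise sensitivity of continuous minimax portfolios. For random Boolean problems, gaps between solutions and the number of Pareto optima have been bounded when there is a fixed number of linear criteria [6, 7, 8]. The latter bounds become vacuous if each market state is treated as a criterion. Examples of disconnected efficient sets are given in [9].

The closest probabilistic results concern the binary perceptron, a random system of linear inequalities in binary variables. Almost all its solutions were predicted to be isolated at linear Hamming distance [10]. This was proved for the symmetric model in [11, 12], and recently for the asymmetric model by Gong and Li [13]. These statements describe typical solutions for prescribed right-hand sides. A Pareto optimal portfolio is an extreme solution, at right-hand sides determined by the data, so they do not apply directly.

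In the present paper, under the assumptions listed in Section 2, we prove that *every* Pareto optimal portfolio is isolated, and we find the order of their number. We then show that $\varphi$ is exactly the stability radius of almost every such portfolio in Cases A and C of [1], but not in Case B with a finite exponent. Finally, we locate the level of random errors that destroys the Pareto set.

The main device is a family of perturbations that leave the risks of one portfolio unchanged and lower the risks of no other. They preserve Pareto optimality, which allows Harris's inequality [14] to be used in spite of conditioning on this very rare event. Several other ideas are borrowed. The comparison of nearly tight constraints with the number of neighbours comes from the perceptron literature [11], where correlation inequalities also appear [15]. Lemma 1 adapts the algorithm of Kim and Roche [16]. Counting Pareto optima through their gaps goes back to [7], and one step of Lemma 7 is a variant of the isolation argument of [6, 17].

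## 2 Basic notations and concepts

Let $N_n=\{1,\dots,n\}$ index the assets, $N_m$ the market states and $N_s$ the risks. The array $R=[r_{ijk}]\in\mathbf R^{m\times n\times s}$ has rows $R_{ik}\in\mathbf R^n$. A portfolio $x\in X\subset\{0,1\}^n$ is evaluated by $f=(f_1,\dots,f_s)$, where

$$f_k(x,R)=\max_{i\in N_m}R_{ik}x\to\min_{x\in X}.$$

We omit $R$ when it is clear, and put $g(y,x)=f(y)-f(x)$. Vector inequalities are componentwise. A portfolio $y$ dominates $x$ if $f(y)\le f(x)$ and $f(y)\ne f(x)$. The undominated portfolios form the Pareto set $P^s(R)$.

For $p,q,r\in[1,\infty]$, the norm $\|R'\|=\|R'\|_{pqr}$ is formed by taking $l_p$ over assets, then $l_q$ over states, then $l_r$ over risks. Cases A, B and C of [1] are those in which only $p$, only $q$ or only $r$, respectively, may be finite. Conjugate exponents are denoted by $p'$ and $q'$. The stability radius of $x\in P^s(R)$ is

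$$\rho(x)=\inf\{\|R'\|:\ x\notin P^s(R+R')\}.$$

Fix $s\ge2$ and $\alpha\in(0,1)$. **All results below are proved under the following assumptions.**

- **(A1)** The entries $r_{ijk}$ are independent standard Gaussian variables.
- **(A2)** $\alpha n\le m\le n/\alpha$.
- **(A3)** The set $X$ is nonrandom, and all its portfolios contain the same number $K$ of assets. There are $d\ge\alpha n$ disjoint pairs of assets and a set $B$ of other assets such that $B$, together with any choice of one asset from each pair, is admissible.

Thus $K\ge\alpha n$. Assumption (A3) holds for the set of all $K$-asset portfolios with $\alpha n\le K\le(1-\alpha)n$. It also holds for exact quotas $K_l$ in sectors of sizes $n_l$, provided that $\sum_l\min\{K_l,n_l-K_l\}\ge\alpha n$. A common mean in (A1) would change nothing, and a common standard deviation would only rescale the radii.

Write $[a]^+$ for the positive part of a vector, and put

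$$G(x)=\min_{y\in X\setminus\{x\}}\|[g(y,x)]^+\|_r,\qquad \varphi(x)=\frac{G(x)}{2K^{1/p'}},\qquad \psi(x)=\min_{y\in X\setminus\{x\}}\frac{\|[g(y,x)]^+\|_r}{\|y-x\|_{p'}}.$$

In the three cases of [1], the bounds obtained there read $\varphi\le\rho\le m^{1/q}\psi$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. A random variable $Y$ has *order $a_n$ in probability* if for every $\delta>0$ there is $C$ such that $\Pr(a_n/C\le Y\le Ca_n)\ge1-\delta$ for all large $n$. Throughout, $x^0$ denotes a portfolio drawn uniformly from $P^s(R)$. The constants in the theorems depend only on $\alpha$ and $s$.

## 3 Theoretical aspects of stability: main results

### 3.1 Structure of the Pareto set

**Theorem 1.** *Under (A1)–(A3), $|P^s(R)|$ has order $n^{s-1}$ in probability. Moreover, there is $\gamma>0$ such that w.h.p. the following hold.*

*(a) Any two distinct $x,y\in P^s(R)$ satisfy $\|x-y\|_1>\gamma n$.*

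*(b) For every $x\in P^s(R)$ there is $k\in N_s$ such that*

$$g_k(y,x)\ge\|y-x\|_1^{1/2}\quad\text{for all } y\in X \text{ with } \|y-x\|_1\le\gamma n.$$

In particular, no sequence of small exchanges leads from one efficient portfolio to another within the Pareto set.

### 3.2 Bounds for all Pareto optimal portfolios

**Theorem 2.** *Under (A1)–(A3), there are $C,C'$ such that w.h.p., for all $x\in P^s(R)$ and all $p,q,r\in[1,\infty]$,*

$$\varphi(x)\le\rho(x)\le2\psi(x)\le C\varphi(x)\le C'n^{-1/2-1/p'}\ln n,$$

*and every portfolio that dominates $x$ after a perturbation of norm less than $\frac12n^{-1/p'}$ is at distance more than $\gamma n$ from $x$.*

So $\varphi$ and $\psi$ agree up to a constant factor, and the portfolio that takes over at the stability radius is a distant one.

### 3.3 Exact value of the stability radius

**Theorem 3.** *Assume (A1)–(A3) and fix $r\in[1,\infty]$. Then w.h.p., simultaneously for all $p,q\in[1,\infty]$,*

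$$\rho(x^0)=\varphi(x^0)\quad\text{if }q=\infty,\qquad\qquad 2^{1/q}\varphi(x^0)\le\rho(x^0)\le2\varphi(x^0)\quad\text{if }q<\infty.$$

*Moreover, $\rho(x^0)$ has order $n^{-1/2-1/p'}$ in probability.*

In the notation of [1], where $p$ is the single free exponent, this gives the following.

**Corollary 1.** *Under (A1)–(A3), for every fixed $p\in[1,\infty]$ the portfolio $x^0$ satisfies w.h.p.*

- *in Case A, $\rho_1=\varphi_1$;*
- *in Case B, $2^{1/p}\varphi_2\le\rho_2\le2\varphi_2$, so that $\rho_2=2\varphi_2$ for $p=1$;*
- *in Case C, $\rho_3=\varphi_3$.*

## 4 Case study: random errors in the data

The stability radius describes the worst perturbation. To model estimation errors, let $W$ be a standard Gaussian array independent of $(R,x^0)$, and put

$$R^\varepsilon=\sqrt{1-\varepsilon^2}\,R+\varepsilon W,\qquad \varepsilon=\varepsilon_n\in[0,1].$$

The pairs $(R,R^\varepsilon)$ and $(R^\varepsilon,R)$ have the same law.

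**Theorem 4.** *Under (A1)–(A3), the following hold.*

*(a) For every sequence $\varepsilon_n$, w.h.p. any $x\in P^s(R)$ and $y\in P^s(R^\varepsilon)$ either coincide or satisfy $\|x-y\|_1>\gamma n$.*

*(b) The probability that $x^0\in P^s(R^\varepsilon)$ tends to $1$ if $\varepsilon n\to0$, and to $0$ if $\varepsilon n\to\infty$.*

*(c) There is $C_2$ such that, if $\varepsilon\ge C_2\ln n/n$, then w.h.p. $P^s(R)\cap P^s(R^\varepsilon)=\emptyset$.*

This has a consequence for any selection rule that reacts mildly to small errors. The deduction is the positive correlation argument of [18].

**Corollary 2.** *Assume (A1)–(A3) and $\varepsilon\ge C_2\ln n/n$. Let $A(R)\in X$ be a measurable rule such that w.h.p. $\|A(R)-A(R^\varepsilon)\|_1\le\gamma n$. Then $\Pr(A(R)\in P^s(R))\to0$.*

## 5 Conclusion

In the model considered here, the lower bound of [1] is the typical value of the stability radius in Cases A and C. Selecting the most stable efficient portfolio improves on a random choice by at most a factor of order $\ln n$. Evaluating $\varphi$ over portfolios within distance $\gamma n$ only, as a local search would, overestimates it by a factor of order at least $\sqrt n/\ln n$.

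The results are asymptotic, and the constants are not explicit. They do not cover a bounded number of market states, non-Gaussian risks or unequal means. For $1<q<\infty$, the ratio $\rho/\varphi$ is located in $[2^{1/q},2]$ but is not determined.

## References

[1] Korotkov V., Nikulin Y., Emelichev V. Multicriteria investment problem with Savage's risk criteria: theoretical aspects of stability and case study. J. Ind. Manag. Optim. 2020;16:1297–1310.

[2] Chakravarti N., Wagelmans A. Calculation of stability radii for combinatorial optimization problems. Oper. Res. Lett. 1998;23:1–7.

[3] Emelichev V., Kuzmin K. A general approach to studying the stability of a Pareto optimal solution of a vector integer linear programming problem. Discrete Math. Appl. 2007;17:349–354.

[4] Emelichev V., Korotkov V., Kuzmin K. On stability of a Pareto-optimal solution of a portfolio optimization problem with Savage's minimax risk criteria. Bull. Acad. Sci. Moldova. Math. 2010;3:35–44.

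[5] Kondor I., Pafka S., Nagy G. Noise sensitivity of portfolio selection under various risk measures. J. Banking Finance 2007;31:1545–1573.

[6] Beier R., Vöcking B. Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 2006;35:855–881.

[7] Röglin H., Teng S.-H. Smoothed analysis of multiobjective optimization. Proc. FOCS 2009.

[8] Moitra A., O'Donnell R. Pareto optimal solutions for smoothed analysts. SIAM J. Comput. 2012;41:1266–1284.

[9] Gorski J., Klamroth K., Ruzika S. Connectedness of efficient solutions in multiple objective combinatorial optimization. J. Optim. Theory Appl. 2011;150:475–497.

[10] Huang H., Kabashima Y. Origin of the computational hardness for learning with binary synapses. Phys. Rev. E 2014;90:052813.

[11] Perkins W., Xu C. Frozen 1-RSB structure of the symmetric Ising perceptron. arXiv:2102.05163.

[12] Abbe E., Li S., Sly A. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. Proc. FOCS 2021.

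[13] Gong S., Li S. Strong freezing in binary perceptron models. arXiv:2610.06275.

[14] Harris T. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 1960;56:13–20.

[15] Gong S., Huang B., Li S., Sellke M. Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328.

[16] Kim J.H., Roche J. Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. Syst. Sci. 1998;56:223–252.

[17] Mulmuley K., Vazirani U., Vazirani V. Matching is as easy as matrix inversion. Combinatorica 1987;7:105–113.

[18] Huang B., Sellke M. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

[19] Davidson K., Szarek S. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1. North-Holland; 2001.

[20] Pisier G. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1986;1206:167–241.

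## 6 Appendix: proofs

We take $n$ large. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $\alpha$, $s$ and the fixed parameters $L,w$ introduced below. We regard $R$ as an $ms\times n$ matrix. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\mathbf 1$ is the all-ones vector. For $x,y\in X$ we often use

$$(\mathbf 1-x)\cdot y=\tfrac12\|y-x\|_1.$$

We need four elementary tools.

**Operator norm.** For a suitable $C_0$, the event $\mathcal G=\{\|R\|_{\rm op}\le C_0\sqrt n\}$ fails with probability at most $e^{-2n}$ [19]. On $\mathcal G$, every $x\in X$ satisfies

$$|Rx|\le C_0n,\qquad -C_0\sqrt{n/\alpha}\le f_k(x)\le C_0n.\tag{1}$$

**Translation.** Let $V$ have rank at most one and $|V|\le\theta/\sqrt n$, where $\theta\le n$. Translation by $V$ multiplies the Gaussian density by $\exp(-\langle R,V\rangle-|V|^2/2)$. Hence

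$$(\mathcal E\cap\mathcal G)+V\subset\mathcal E'\quad\Longrightarrow\quad\Pr(\mathcal E\cap\mathcal G)\le e^{(C_0+1)\theta}\Pr(\mathcal E').\tag{2}$$

By conditioning on $Rx$, this remains true if $V$ depends on $Rx$ and $Vx=0$.

**Harris's inequality** [14]. For independent real random variables, an increasing event $\mathcal E$ and a decreasing event $\mathcal D$ satisfy $\Pr(\mathcal E\cap\mathcal D)\le\Pr(\mathcal E)\Pr(\mathcal D)$.

**Packing.** Suppose that, on a family of portfolios, each $f_k$ takes values in an interval of length $a_k$. Let $\eta_k>0$, and suppose that each ordered pair $x\ne y$ in the family has a $k$ with $g_k(y,x)\ge\eta_k$. Then, for any $k_0$, the size of the family is at most

$$\prod_{k\ne k_0}(1+a_k/\eta_k).\tag{3}$$

Indeed, the two orders of a pair give different indices $k$. So the two portfolios lie in different cells of the grid with steps $\eta_k$, $k\ne k_0$.

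Define the *margin* of $x$ by

$$M(x)=\min_{y\in X\setminus\{x\}}\ \max_{k\in N_s}g_k(y,x).$$

Almost surely no margin vanishes, so $x\in P^s(R)$ if and only if $M(x)>0$. In that case $M\le G\le sM$.

Call an event *$x$-monotone* if it is preserved by every change of $R$ that keeps $f(x)$ fixed and decreases no $f_k(y)$, $y\in X$. Every event of the form $\{M(x)>\Delta,\ f(x)\in D\}$ is $x$-monotone.

**Lemma 1.** *There is $L_0$ such that w.h.p. some $x\in X$ has $\max_kf_k(x)\le L_0\sqrt n$.*

*Proof.* Encode the choices in (A3) by signs $\omega_l$, $l\le d$. Then $Rx=b+\sum_l\omega_lA_l$, where $A_l$ is half the difference of the two columns of pair $l$. The vectors $b,A_1,\dots,A_d$ are independent and have independent centered Gaussian entries. The variance is at most $n$ for $b$ and equals $1/2$ for $A_l$.

Put $T=\lceil\sqrt{\ln n}\rceil$. Split the pairs into blocks of sizes $d_t=\lfloor2^{-t}d\rfloor$ for $2\le t\le T$, with the remaining $d_1$ pairs in the first block. For a large constant $\Lambda\ge2$, put

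$$\ell_0=0,\qquad \ell_{t+1}=\ell_t+\Lambda(t+1)2^{-t/2}\sqrt n.$$

Let $b^t$ be $b$ plus the signed sum over the first $t$ blocks. We choose the signs so as to maintain

$$b^t\le\ell_t\mathbf 1+\sigma_t\xi^t,\tag{4}$$

where $\xi^t$ is a standard Gaussian vector and $\sigma_t^2\le2^{-t}n$. This holds for $t=0$.

Suppose that (4) holds with $t<T$, and put $e=[b^t-\ell_{t+1}\mathbf 1]^+$. Then $|e|^2\le2^{-t}nS_t$, where

$$S_t=\sum_i\big((\xi_i^t-\Lambda(t+1))^+\big)^2.$$

This sum has mean at most $ms\,e^{-\Lambda^2(t+1)^2/2}$ and variance at most $3ms$. For large $\Lambda$, Chebyshev's inequality gives $S_t\le2^{-t-8}\alpha^2n$, except with probability $C4^t/n$. Since $d_{t+1}\ge2^{-t-2}\alpha n$, we then have $|e|\le d_{t+1}/4$.

Let $u=e/|e|$, or any nonnegative unit vector if $e=0$. In block $t+1$ choose $\omega_l=-\operatorname{sign}(A_l\cdot u)$. The components orthogonal to $u$ are independent of these signs. Using an auxiliary independent standard Gaussian $\zeta$, the signed sum can therefore be written as

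$$-\Big(\sum_l|A_l\cdot u|+\sigma_{t+1}\zeta\Big)u+\sigma_{t+1}\xi^{t+1},\qquad\sigma_{t+1}^2=d_{t+1}/2.$$

The bracket has mean $d_{t+1}/\sqrt\pi$ and variance at most $d_{t+1}$. It exceeds $d_{t+1}/4$, except with probability $C2^t/n$. In that case (4) holds for $t+1$.

The failure probabilities sum to $o(1)$. Finally, w.h.p. all entries of $\xi^T$ are at most $\Lambda(T+1)$. Hence all entries of $b^T$ are at most $\ell_{T+1}\le C\sqrt n$. $\square$

We enlarge $L_0$ so that $L_0\ge\max\{1,C_0/\sqrt\alpha\}$. By Lemma 1, w.h.p.

$$\min_kf_k(x)\le L_0\sqrt n\qquad\text{for all }x\in P^s(R).\tag{5}$$

The next lemma produces many nearly worst market states. Fix $L\ge L_0$, $x\in X$, $k\in N_s$ and $J\subset N_m$ with $|J|\ge m-1$. For $i\in J$ put $t_i=R_{ik}\mathbf 1/\sqrt n$. Let $\mathcal F$ be generated by the components of these rows orthogonal to $\mathbf 1$ and by all other rows. For an $\mathcal F$-measurable $\tau'$, put

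$$\tau=\min\{\tau',L\sqrt n\},\qquad\mathcal B=\{R_{ik}x\le\tau'\text{ for all }i\in J\}.$$

**Lemma 2.** *There is $c_1>0$ with the following property. If $\mathcal E\subset\mathcal B$ is preserved by increasing the $t_i$ within $\mathcal B$, then for $0<u\le\sqrt n$*

$$\Pr\big(\mathcal E\cap\mathcal G,\ \#\{i\in J:R_{ik}x\ge\tau-u\}\le c_1u\sqrt n\big)\le e^{-c_1u\sqrt n}\Pr(\mathcal E).$$

*Proof.* Write $R_{ik}x=\xi_i+\sigma t_i$, where $\sigma=K/\sqrt n$ and $\xi_i=R_{ik}(x-\frac Kn\mathbf 1)$. On $\mathcal G$ we have $\sum\xi_i^2\le C_0^2n^2$. Hence at least $m/2$ indices of $J$ satisfy $\theta_i:=(\tau-\xi_i)/\sigma\le C$. This last property is $\mathcal F$-measurable, and we assume it.

Given $\mathcal F$ and $\mathcal B$, the $t_i$ are independent truncated Gaussians. The standard normal distribution function $\Phi$ is log-concave. So, for each of these indices, the conditional probability of $R_{ik}x<\tau-u$ is at most

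$$\Phi(\theta_i-u/\sigma)/\Phi(\theta_i)\le e^{-cu/\sqrt n}.$$

The count in the lemma thus has conditional mean at least $cu\sqrt n$. For small $c_1$, Chernoff's inequality bounds by $e^{-c_1u\sqrt n}$ the probability that it is at most $c_1u\sqrt n$. This event is decreasing in $t$, while $\mathcal E$ is increasing. Apply Harris's inequality and integrate. $\square$

Now put

$$\tau_k=\min\{f_k(x,R),L\sqrt n\},\qquad\nu_k(u)=\#\{i:R_{ik}x\ge\tau_k-u\}.$$

Split an $x$-monotone event $\mathcal E$ according to the almost surely unique state $i_0$ attaining $f_k(x)$. Lemma 2 with $J=N_m\setminus\{i_0\}$ and $\tau'=R_{i_0k}x$ gives

$$\Pr\big(\mathcal E\cap\mathcal G,\ \nu_k(u)\le c_1u\sqrt n\big)\le e^{-c_1u\sqrt n}\Pr(\mathcal E).\tag{6}$$

**Lemma 3.** *For $L\ge L_0$ there is $\gamma=\gamma(L)\in(0,\alpha]$ with the following property. For every $x$-monotone $\mathcal E$ and every $\varepsilon\in[0,1]$, the probability that $R\in\mathcal E\cap\mathcal G$ and that*

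$$f_k(y,R^\varepsilon)\ge\tau_k+\|y-x\|_1^{1/2}\quad\text{for all }k\text{ and all }y\in X\text{ with }0<\|y-x\|_1\le\gamma n\tag{7}$$

*fails is at most $e^{-c\sqrt n}\Pr(\mathcal E)$.*

*Proof.* Fix $k$ and $y$. Put $z=y-x$, $h=\|z\|_1\le\gamma n$ and

$$v=z+\frac h{2K}\mathbf 1.$$

The vector $z$ has $h/2$ entries equal to $-1$, all in the support of $x$. Therefore

$$v\cdot x=0,\qquad v\cdot y'\ge0\quad(y'\in X).$$

Condition on all of $R$ except the variables $t_i=R_{ik}v/|v|$, $i\in N_m$. Then $Rx$ is fixed and $\mathcal E$ is increasing in $t$.

We have $v\cdot z=h$, and $|v|^2\le2h$ if $\gamma$ is small. Let $z^\perp$ be the component of $z$ orthogonal to $v$. Then

$$R_{ik}y=R_{ik}x+R_{ik}z^\perp+\sigma t_i,\qquad\sigma=\frac h{|v|}\ge\sqrt{h/2},\qquad|z^\perp|\le|z-v|=\frac{h\sqrt n}{2K}.$$

On $\mathcal G$, at most $Ch$ states have $|R_{ik}z^\perp|>\sqrt h$. If also $\nu_k(\sqrt h)>c_1\sqrt{hn}$ and $\gamma$ is small, then at least $\frac12c_1\sqrt{hn}$ states satisfy

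$$R_{ik}x+R_{ik}z^\perp\ge\tau_k-2\sqrt h.$$

This property does not involve $t$.

For each such state, $R^\varepsilon_{ik}y$ is conditionally Gaussian with mean at least $\tau_k-2\sqrt h-\varepsilon L\sqrt n$. Its variance is

$$(1-\varepsilon^2)\sigma^2+\varepsilon^2K\ge c(h+\varepsilon^2n).$$

So it exceeds $\tau_k+\sqrt h$ with probability at least $c$, independently over the states.

The event $\{f_k(y,R^\varepsilon)<\tau_k+\sqrt h\}$ is decreasing in the independent variables $t_i$ and $W_{ik}y$. By Harris's inequality, its intersection with $\mathcal E\cap\mathcal G\cap\{\nu_k(\sqrt h)>c_1\sqrt{hn}\}$ has probability at most $e^{-c_3\sqrt{hn}}\Pr(\mathcal E)$. Here $c_3>0$ does not depend on $\gamma$.

There are at most $e^{h\ln(en/h)}$ portfolios at distance $h$. For small $\gamma$, this is at most $e^{c_3\sqrt{hn}/2}$. Sum over $y$, add (6) with $u=\sqrt h$, and sum over $h$ and $k$. $\square$

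Call $x$ *$L$-isolated* if (7) holds with $\varepsilon=0$. Call $y$ *far* from $x$ if $\|y-x\|_1>\gamma n$, and *near* otherwise. We note that

$$\text{distinct }L\text{-isolated portfolios }x,y\text{ with }\min_kf_k(x)\le L\sqrt n\text{ are far apart.}\tag{8}$$

Indeed, suppose they are near, and take $k$ with $f_k(x)\le L\sqrt n$. Isolation of $x$ gives $f_k(y)>f_k(x)$. Isolation of $y$ then gives $f_k(x)\ge\min\{f_k(y),L\sqrt n\}+1\ge f_k(x)+1$, which is impossible.

For fixed $L\ge L_0$, put

$$D_1=\{a:\min_ka_k\le L\sqrt n\},\qquad D_2=\{a:\max_ka_k\le L\sqrt n\},$$

$$Q_j(\Delta)=\sum_{x\in X}\Pr\big(M(x)>\Delta,\ f(x)\in D_j\big),\qquad\mathcal A_x=\{M(x)>0,\ f(x)\in D_2\}.$$

For a family of events $\mathcal E=(\mathcal E_x)_{x\in X}$, write

$$\mu(\mathcal E)=n^{1-s}\sum_x\Pr(\mathcal A_x\cap\mathcal E_x).$$

**Lemma 4.** *Fix $w\ge1$ and $\delta\in(0,1]$. With $C$ independent of $w$ and $\delta$, the following hold.*

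*(a) $Q_1(-w/\sqrt n)\le n^{2s}$ and $Q_2(0)\le Cn^{s-1}$.*

*(b) $\mu(M\le\delta/\sqrt n)\le C\delta+o(1)$ and $\mu(M>w/\sqrt n)\le C/w+o(1)$.*

*(c) W.h.p. every $x$ with $M(x)>-w/\sqrt n$ and $f(x)\in D_1$ is $L$-isolated.*

*Proof.* Let $-\frac12\le\Delta\le\Delta'\le\frac12$. Suppose that $x$ is $L$-isolated, $M(x)>\Delta$ and $f(x)\in D_j$. Add $\frac{2(\Delta'-\Delta)}{\gamma n}(\mathbf 1-x)$ to every row.

This fixes $f(x)$, lowers no risk, and raises all risks of far portfolios by at least $\Delta'-\Delta$. A near portfolio $y\ne x$ already has $\max_kg_k(y,x)\ge1$. So the new margin exceeds $\Delta'$. By (2) and Lemma 3,

$$(1-e^{-c\sqrt n})Q_j(\Delta)\le e^{C(\Delta'-\Delta)\sqrt n}Q_j(\Delta')+e^{-n}.\tag{9}$$

For $\Delta'>0$, (1) and (3) give

$$Q_1(\Delta')\le(1+Cn/\Delta')^{s-1}+e^{-n},\qquad Q_2(\Delta')\le(1+C\sqrt n/\Delta')^{s-1}+e^{-n}.$$

Taking $\Delta'=1/\sqrt n$ in (9) proves (a). Taking $\Delta=0$ and $\Delta'=\delta/\sqrt n$ then proves the first part of (b). The second part is the bound on $Q_2(w/\sqrt n)$, since $s\ge2$. Finally, by Lemma 3 and (a), statement (c) fails with probability at most $n^{2s}e^{-c\sqrt n}+e^{-2n}$. $\square$

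**Lemma 5.** *For fixed $w\ge1$, and with $c$ independent of $w$,*

$$\Pr\Big(|P^s(R)|<\tfrac12\big(\tfrac n{2w}\big)^{s-1}\Big)\le2se^{-cw}+o(1).$$

*Proof.* For $\lambda\in[0,\sqrt n]^{s-1}\times\{0\}$, put $U_\lambda(x)=\max_k(f_k(x)+\lambda_k)$. Almost surely $U_\lambda$ has a unique minimizer, which is then Pareto optimal. Put $u=w/\sqrt n$. Call $\lambda$ *balanced* if the minimizer $x$ is unique and

$$f_k(x)+\lambda_k\ge U_\lambda(x)-u\qquad(k\in N_s).$$

Take $L=L_0+1$, and fix $\lambda$, $x$ and a row $(i_0,k_0)$. Let $\mathcal E$ be the event that $x$ minimizes $U_\lambda$, that this row attains $U_\lambda(x)$, and that $U_\lambda(x)\le L\sqrt n$. For each $k$, apply Lemma 2 with

$$\tau'=R_{i_0k_0}x+\lambda_{k_0}-\lambda_k,\qquad J=\{i:(i,k)\ne(i_0,k_0)\}.$$

On $\mathcal E$ we have $\tau=\tau'$. If the $k$-th balance inequality fails, the count in Lemma 2 is zero. The events $\mathcal E$ for different $(x,i_0,k_0)$ are almost surely disjoint, and they cover the event of Lemma 1. Hence $\lambda$ is unbalanced with probability at most $se^{-c_1w}+o(1)$, uniformly in $\lambda$.

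By Markov's inequality, balanced vectors fill at least half of the cube, except with probability $2se^{-c_1w}+o(1)$. A balanced $\lambda$ with minimizer $x$ satisfies $|\lambda_k-f_s(x)+f_k(x)|\le u$ for all $k$. So one portfolio accounts for volume at most $(2u)^{s-1}$, and the lemma follows. $\square$

Let $\mathcal H$ be the event that $\mathcal G$ and (5) hold, that all Pareto optimal portfolios are $L_0$-isolated, and that

$$\sum_{i,k}(R_{ik}\mathbf 1)^4\le4msn^2.$$

By Lemmas 1 and 4 and the law of large numbers, $\mathcal H$ holds w.h.p.

**Lemma 6.** *There is $C_*$, depending only on $\alpha$ and $s$, such that $\mathbb E\big[1_{\mathcal H}|P^s(R)|\big]\le C_*n^{s-1}$ and, for all $L\ge L_0$,*

$$\mathbb E\big[1_{\mathcal H}\,\#\{x\in P^s(R):\max_kf_k(x)>L\sqrt n\}\big]\le C_*n^{s-1}/L.$$

*Proof.* Here $\gamma=\gamma(L_0)$. Call risk $k$ *low* for $x$ if $f_k(x)\le L_0\sqrt n$. Otherwise call it *high*, and define $\ell_k\in\{L_0,2L_0,4L_0,\dots\}$ by

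$$\ell_k\sqrt n<f_k(x)\le2\ell_k\sqrt n.$$

The set of high risks and the numbers $\ell_k$ form the *type* of $x$. On $\mathcal H$, a Pareto optimal portfolio has a low risk $k_0$, and all its $\ell_k$ are at most $C_0\sqrt n$.

Fix such a type and a portfolio $x$. Let $\mathcal S_x$ be the event that $\mathcal H$ holds and $x$ is Pareto optimal of this type. Put

$$v=\frac2{\gamma n}(\theta\mathbf 1-x),\qquad\theta=1-\frac{\gamma n}{2K}\in[0,1].$$

Then $v\cdot x=-1$, $|v|^2\le C/n$, and $v\cdot y\ge0$ for far $y$. Define a map $\Psi$ on the rows by

$$R_{ik}\mapsto R_{ik}+\frac2{\gamma n^{3/2}}(\mathbf 1-x)\quad(k\text{ low}),\qquad R_{ik}\mapsto R_{ik}+\frac{\ell_k}n\,a_{ik}v\quad(k\text{ high}),$$

where $a_{ik}=(R_{ik}x-\ell_k\sqrt n/2)^+$. It is a piecewise affine bijection.

We claim that $\Pr(\mathcal S_x)\le C\Pr(\Psi(\mathcal S_x))$. The low rows cost a bounded factor, as in (2). Consider a high risk $k$, and write $\ell=\ell_k$, $a_i=a_{ik}$ and $b_i=R_{ik}\mathbf 1$.

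By (1), at most $Cn/\ell^2$ rows have $a_i>0$. Each contributes the factor $1-\ell/n$ to the Jacobian, which is therefore bounded below by a positive constant.

The quantity $\frac12\sum_i|R_{ik}|^2$ changes by

$$\frac{2\ell}{\gamma n^2}\sum_ia_i(\theta b_i-R_{ik}x)+\frac{\ell^2|v|^2}{2n^2}\sum_ia_i^2.$$

The second term is at most $C\ell^2/n\le C$. A summand in the first term is positive only if $b_i>R_{ik}x>\ell\sqrt n/2$. It is then at most $b_i^2\le4b_i^4/(\ell^2n)$. By the fourth moment condition in $\mathcal H$, the first term is at most $C/\ell$. The claim follows by a change of variables.

Put $\eta_k=1/\sqrt n$ for low risks and $\eta_k=\ell_k^2/(2\sqrt n)$ for high risks. After applying $\Psi$, every $y\ne x$ has a $k$ with $g_k(y,x)\ge\eta_k$, for the following reasons.

- If $y$ is near, isolation gives this for $k=k_0$.
- If $y$ is far, some $k$ had $g_k(y,x)\ge0$ beforehand. For low $k$, the map raises $f_k(y)$ by at least $\eta_k$ and fixes $f_k(x)$. For high $k$, it lowers $f_k(x)$ by at least $\eta_k$ and does not lower $f_k(y)$.

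The new $f_k(x)$ lies in $[-L_0\sqrt n,L_0\sqrt n]$ for low $k$ and in $[0,2\ell_k\sqrt n]$ for high $k$. By (3), any matrix belongs to at most $Cn^{s-1}\prod_{k\text{ high}}\ell_k^{-1}$ of the sets $\Psi(\mathcal S_x)$. Therefore

$$\sum_x\Pr(\mathcal S_x)\le Cn^{s-1}\prod_{k\text{ high}}\ell_k^{-1}.$$

Sum over all types for the first assertion, and over types with some $\ell_k>L/2$ for the second. $\square$

**Proof of Theorem 1.** The order of $|P^s(R)|$ follows from Lemmas 5 and 6 and Markov's inequality. On $\mathcal H$, statement (a) follows from (8), and statement (b) from (5) and (7), with $\gamma=\gamma(L_0)$. Theorem 1 is proved. $\square$

**Proof of Theorem 2.** First observe that, for $y\ne x$,

$$f(y,R+R')\le f(x,R+R')\quad\Longrightarrow\quad\rho(x)\le\|R'\|.\tag{10}$$

Indeed, adding an arbitrarily small positive multiple of $\mathbf 1-y$ to all rows makes the domination strict.

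By Hölder's inequality, a perturbation changes any $f_k$ by at most $K^{1/p'}\max_i\|R'_{ik}\|_p$. This gives $\varphi\le\rho$, as in [1]. Together with Theorem 1(b), it also gives the last assertion of the theorem.

Given $y\ne x$, put $h=\|y-x\|_1$. For each $k$, take a row attaining $f_k(x)$. Add $2g_k(y,x)^+/h$ to its entries at the $h/2$ assets that belong to $x$ but not to $y$. This raises $f_k(x)$ by $g_k(y,x)^+$ and fixes $f(y)$. By (10), $\rho\le2\psi$.

Next we show that w.h.p. all margins are at most $\Delta=C_1\ln n/\sqrt n$, for a large constant $C_1$. Take $L=L_0+1$. Fix $x$, $k$ and $\tau\in\frac\Delta2\mathbf Z$ with $|\tau|\le L\sqrt n$. There are at most $n$ such values of $\tau$.

Let $a$ be $f(x)$ with its $k$-th coordinate replaced by $\tau$. Let $\mathcal E$ be the event that $f_k(x)\le\tau$ and that no $y\ne x$ satisfies $f(y)\le a$. This event meets the conditions of Lemma 2 with $J=N_m$ and $\tau'=\tau$. It also implies $M(x)>0$ and $f(x)\in D_1$.

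Suppose that $\mathcal H$ holds and $M(x)>\Delta$. Choose $k$ with $|f_k(x)|\le L_0\sqrt n$, and a grid value $\tau$ with $\Delta/2<\tau-f_k(x)\le\Delta$. Then $\mathcal E$ holds, and no state has $R_{ik}x\ge\tau-\Delta/2$. By Lemmas 2 and 4(a), the probability of this for some $x$ is at most

$$sn\cdot n^{2s}e^{-c_1\Delta\sqrt n/2},$$

which tends to zero if $C_1$ is large.

Thus w.h.p. $G(x)\le s\Delta<1$ for all $x\in P^s(R)$, which gives the bound on $\varphi$. By Theorem 1(b), a portfolio attaining $G(x)$ is far from $x$. Hence $\psi\le G/(\gamma n)^{1/p'}\le2\varphi/\gamma$. Theorem 2 is proved. $\square$

We shall pass from $\mu$ to the uniformly drawn portfolio $x^0$ by the following consequence of Lemma 6. For $\beta>0$, $L\ge L_0$ and any event $\mathcal H'$ holding w.h.p.,

$$\Pr(\mathcal E_{x^0})\le\Pr\big(|P^s(R)|<\beta n^{s-1}\big)+\beta^{-1}\Big(\frac{C_*}L+\mu(\mathcal E\cap\mathcal H')\Big)+o(1).\tag{11}$$

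By Lemma 5, the upper limit of the first term tends to zero with $\beta$.

The next lemma says that the nearly worst states of $x$ play no role for its closest rival. Fix $r$, $L\ge L_0$ and $w\ge s$, and put $\eta=w/\sqrt n$. For a given $x$, define

$$I=\{(i,k):R_{ik}x\ge f_k(x)-2\eta\},\qquad f_k^\pm(y)=\max_i\big(R_{ik}y\pm2\eta\,1_I(i,k)\big).$$

For $a\in\mathbf R^s$, put $H(a)=\|[a]^+\|_r+\min\{0,\max_ka_k\}$. This function is nondecreasing, and

$$H(a)\ge\max_ka_k,\qquad H(a+t\mathbf 1)\ge H(a)+t\quad(t\ge0).\tag{12}$$

To check the last inequality when $\max_ka_k\ge0$, use a nonnegative norming functional of $[a]^+$ supported on $\{k:a_k\ge0\}$. Its coordinates sum to at least one. While $\max_ka_k<0$, the function $H$ grows along $\mathbf 1$ at rate one.

Put $\Gamma^\pm(y)=H(f^\pm(y)-f(x))$ and $G^\pm=\min_{y\ne x}\Gamma^\pm(y)$. On $\mathcal A_x$ we have

$$-2\eta\le G^-\le G\le G^+.$$

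Call $x$ *regular* if $G^-=G\le\eta$ and some $y$ attaining $G$ satisfies

$$R_{ik}y\le f_k(x)\qquad\text{for all }(i,k)\in I.\tag{13}$$

**Lemma 7.** *There is an event $\mathcal H'$, holding w.h.p., such that $\mu(\mathcal H',\ G\le\eta,\ x\text{ is not regular})\to0$.*

*Proof.* Here isolation means $(L+1)$-isolation, and $\gamma=\gamma(L+1)$. The total mass of $\mu$ is bounded by Lemma 4(a). Fix $\delta\in(0,1]$.

*Step 1: $G^+$ and $G^-$ are close.* Put $l=\lceil n/\sqrt{\ln n}\rceil$. For fixed $x$ and $k$, the values $R_{ik}x$ are independent, with density at most $K^{-1/2}$. So the probability that more than $l$ rows of risk $k$ belong to $I$ is at most

$$m\binom ml\Big(\frac{2\eta}{\sqrt K}\Big)^l\le m(C/l)^l\le e^{-2n}.$$

By this and Lemma 3, outside $\mu$-mass $o(1)$ the event $\mathcal G$ holds, $|I|\le sl$, and $x$ is isolated.

In this situation, let $V$ add $\frac{8\eta}{\gamma n}(\mathbf 1-x)$ to the rows in $I$. It preserves $Rx$, $I$ and $\mathcal A_x$, and

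$$\sqrt n\,|V|\le C\eta\sqrt{|I|}=o(1).$$

For far $y$, it raises the rows in $I$ by at least $4\eta$. For near $y\ne x$, isolation gives $\Gamma^-(y)\ge1-2\eta$. Hence $G^-(R+V)\ge\min\{G^+(R),\frac12\}$. By (2), uniformly in $b<\frac12$,

$$\mu(G^+>b)\le e^{o(1)}\mu(G^->b)+o(1),$$

so $\mu(G^-\le b<G^+)=o(1)$. The interval $[-2\eta,2\eta]$ contains boundedly many multiples of $\delta/\sqrt n$. Taking these as $b$, we get

$$\mu\big(G\le\eta,\ G^+-G^->\delta/\sqrt n\big)=o(1).\tag{14}$$

*Step 2: near ties are rare.* Let $\mathcal T$ be the event that two portfolios other than $x$, far from each other, both satisfy $\Gamma^-\le G^-+\delta/\sqrt n$. We claim that

$$\mu(\mathcal T)\le C\delta+o(1).\tag{15}$$

Let $e_j$ be the $j$-th unit vector. Put $v_j=e_j$ if $x_j=0$, and $v_j=\mathbf 1/K-e_j$ if $x_j=1$. Then $v_j\cdot y=|y_j-x_j|$ for $y\in X$, and $|v_j|^2\le2$. Let $V_j$ add $v_j$ to every row. For those $j$ for which both minima are over nonempty sets, put

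$$Z_j=\min_{y:\,y_j\ne x_j}\Gamma^-(y)-\min_{y\ne x:\,y_j=x_j}\Gamma^-(y).$$

Adding $tV_j$ with $t\ge0$ preserves $\mathcal A_x$ and $I$. By (12), it increases $Z_j$ by at least $t$.

On $\mathcal T$, we have $|Z_j|\le\delta/\sqrt n$ at all of the more than $\gamma n$ coordinates where the two portfolios differ. On $\mathcal G$, the sum of all rows of $R$ has norm at most $Cn$. So $|\langle R,V_j\rangle|\le C\sqrt n$ for all but $\gamma n/2$ indices. Thus, on $\mathcal A_x\cap\mathcal G\cap\mathcal T$, at least $\gamma n/2$ of the following events occur:

$$\mathcal E_j=\mathcal A_x\cap\{|Z_j|\le\delta/\sqrt n,\ |\langle R,V_j\rangle|\le C\sqrt n\}.$$

The translates $\mathcal E_j+3a\delta n^{-1/2}V_j$, for integers $0\le a\le1/\delta$, are disjoint subsets of $\mathcal A_x$. The density ratio shows that each has probability at least $e^{-C}\Pr(\mathcal E_j)$. Hence $\Pr(\mathcal E_j)\le C\delta\Pr(\mathcal A_x)$. Markov's inequality gives (15).

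*Step 3: conclusion.* Let $\mathcal H'$ be the event that all $y$ with $M(y)>-5\eta$ and $\min_kf_k(y)\le(L+1)\sqrt n$ are isolated. It holds w.h.p. by Lemma 4(c). Assume $\mathcal A_x$, $\mathcal H'$ and $G\le\eta$, and exclude the events in (14) and (15).

Consider any $y\ne x$ with $\Gamma^-(y)\le G^-+\delta/\sqrt n$. Then $\Gamma^-(y)\le2\eta$, so $f(y)\le f(x)+4\eta\mathbf 1$. Since $M(x)>0$, it follows that $M(y)\ge-4\eta$. Hence $y$ is isolated. By (8), two such portfolios would be far apart, and $\mathcal T$ would occur. So there is exactly one, the minimizer $y$ of $\Gamma^-$.

Every minimizer of $\Gamma^+$ satisfies $\Gamma^-\le G^+\le G^-+\delta/\sqrt n$, and thus equals $y$. Consequently $\Gamma^+(y)\le2\eta$, which implies (13). By (13), the vectors $f^-(y)-f(x)$ and $g(y,x)$ have the same positive part. This part is nonzero because $M(x)>0$. Hence

$$G^-=\|[g(y,x)]^+\|_r\ge G,$$

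and $x$ is regular. Since $\delta$ is arbitrary, the lemma follows. $\square$

**Proof of Theorem 3.** Since $G\le sM$, Lemmas 4(b) and 7 give

$$\mu(\mathcal H',\ x\text{ is not regular})\le C/w+o(1),$$

with $C$ independent of $w$. In (11), choose $\beta$ small, then $L$ large, then $w$ large. The probability that $x^0$ is not regular becomes arbitrarily small. It is therefore enough to prove the relations between $\rho$ and $\varphi$ for a regular $x$. Note that regularity does not involve $p$ or $q$.

*Upper bounds.* Take $y$ as in (13). Put $a_k=g_k(y,x)^+$, and let the state $i_k$ attain $f_k(x)$. We use a variant of the perturbation from the proof of Theorem 2 in [1]. For each $k$, add $a_kx/(2K)$ to row $i_k$ and $-a_ky/(2K)$ to all other rows of risk $k$.

The new risk of $x$ is at least $f_k(x)+a_k/2$. The new value of $y$ in any row $i\ne i_k$ is at most $f_k(y)-a_k/2\le f_k(x)+a_k/2$. By (13), its new value in row $i_k$ is also at most $f_k(x)+a_k/2$. For $q=\infty$ the perturbation has norm $\|a\|_r/(2K^{1/p'})=\varphi$. So (10) gives $\rho\le\varphi$.

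For arbitrary $q$, add $a_kx/K$ to row $i_k$ only. The same check gives $\rho\le2\varphi$.

*Lower bound.* Suppose that $\|R'\|<2^{1/q}\varphi$ and that some $y$ dominates $x$ for the data $R+R'$. Put $e_{ik}=K^{1/p'}\|R'_{ik}\|_p$, so that $e_{ik}\le G\le\eta$.

For each $k$, let $i'$ be a worst state of $x$ after the perturbation. Then $(i',k)\in I$, and

$$R_{ik}y-f_k(x)\le e_{ik}+e_{i'k}\qquad(i\in N_m).$$

If $(i,k)\in I$, the right side is at most $2\eta$. If $(i,k)\notin I$, then $i\ne i'$, and the right side is at most $2^{1/q'}\|(e_{ik})_i\|_q$. Hence $(f^-_k(y)-f_k(x))^+\le2^{1/q'}\|(e_{ik})_i\|_q$ for all $k$. It follows that

$$G=G^-\le2^{1/q'}K^{1/p'}\|R'\|<2K^{1/p'}\varphi=G,$$

a contradiction. So $\rho\ge2^{1/q}\varphi$.

Finally, Lemma 4(b) and (11) show that $M(x^0)$ has order $n^{-1/2}$ in probability. Since $M\le G\le sM$, the order of $\rho(x^0)$ follows. Theorem 3 is proved. $\square$

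**Proof of Theorem 4.** By Lemmas 3 and 4(a), w.h.p. (7) holds with $L=L_0$ for all $x\in P^s(R)$. The same is true with $R$ and $R^\varepsilon$ interchanged. Suppose that $x\in P^s(R)$ and $y\in P^s(R^\varepsilon)$ are distinct and near. Take $k$ with $f_k(x,R)\le L_0\sqrt n$. Then

$$f_k(y,R^\varepsilon)>f_k(x,R)\ge\min\{f_k(y,R^\varepsilon),L_0\sqrt n\}+1,$$

which is impossible. This proves (a).

Now let $\varepsilon>0$, and let $\mathcal E_x=\{M(x)>0,\ f(x)\in D_j\}$ with $j=1$ or $2$. Given $R$, each state with $R_{ik}x\ge\tau_k-\varepsilon\sqrt n$ has $R^\varepsilon_{ik}x>\tau_k$ with probability at least $c$, independently of the others. By (6) with $u=\varepsilon\sqrt n$,

$$\Pr\big(R\in\mathcal E_x\cap\mathcal G,\ f_k(x,R^\varepsilon)\le\tau_k\big)\le2e^{-c\varepsilon n}\Pr(\mathcal E_x).$$

If both arrays belong to $\mathcal E_x$, choose $k$ with $f_k(x,R)\le L\sqrt n$. The smaller of $f_k(x,R)$ and $f_k(x,R^\varepsilon)$ is at most the minimum of the larger one and $L\sqrt n$. By symmetry,

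$$\sum_x\Pr(R\in\mathcal E_x,\ R^\varepsilon\in\mathcal E_x)\le4se^{-c\varepsilon n}Q_j(0)+2e^{-n}.$$

With $j=1$ and $L=L_0$, this proves (c), by (5) and Lemma 4(a).

If $\varepsilon n\to\infty$, take $j=2$. The right side is $o(n^{s-1})$ for every fixed $L$. Lemma 6, applied to both arrays, bounds the remaining common portfolios. Letting $L$ grow, we see that $|P^s(R)\cap P^s(R^\varepsilon)|/n^{s-1}\to0$ in probability. Lemma 5 gives the second half of (b).

Finally, let $\varepsilon n\to0$. For $\delta\in(0,1]$, put

$$F_x(R)=\Big(\min\big\{1,\ \sqrt n\,M(x)/\delta,\ (L+1)\sqrt n-\max_kf_k(x)\big\}\Big)^+.$$

This function is $(2n/\delta)$-Lipschitz. Its gradient vanishes almost everywhere outside the event $\{M(x)>0,\ \max_kf_k(x)\le(L+1)\sqrt n\}$.

Along the path $R\cos\theta+W\sin\theta$, the position and the velocity are independent standard Gaussian arrays. Integrating over $0\le\theta\le\arcsin\varepsilon$, as in [20], gives

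$$\mathbb E|F_x(R^\varepsilon)-F_x(R)|\le2\varepsilon\,\mathbb E|\nabla F_x(R)|.$$

Suppose that $\mathcal A_x$ holds, $M(x)>\delta/\sqrt n$ and $x\notin P^s(R^\varepsilon)$. Then $F_x(R)=1$ and $F_x(R^\varepsilon)=0$. By Lemma 4(a), applied with $L+1$, and Lemma 4(b),

$$\mu\big(x\notin P^s(R^\varepsilon)\big)\le C\delta+C\varepsilon n/\delta+o(1).$$

Since $\delta$ is arbitrary, the left side tends to zero for every fixed $L$. Now (11) gives the first half of (b). Theorem 4 is proved. $\square$

**Proof of Corollary 2.** Let $\pi_n=\Pr(A(R)\in P^s(R))$. The arrays $R$ and $R^\varepsilon$ have nonnegative correlation. They can therefore be realized as conditionally independent and identically distributed, given a common Gaussian component. By Jensen's inequality, the rule succeeds on both with probability at least $\pi_n^2$. By Theorem 4(a) and (c), outside an event of probability $o(1)$, two successful outputs are more than $\gamma n$ apart. Hence $\pi_n^2=o(1)$. $\square$
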